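# The Cost of Dividing Private Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals about a state are *private private* if they are mutually independent. He, Sandomirskiy and Tamuz showed that the mutual informations of such signals with the state add up to at most its entropy, and that some entropy may be wasted in the division. We ask how large the waste has to be. For every prior on a finite set, any number of agents and any prescribed shares, it can be held to one nat, and no smaller constant works. For a uniform state with $m$ values, divided equally among $n$ agents, we find the least waste up to an error that vanishes as $m\to\infty$, uniformly in $n$. The limit is a continuous, non-monotone function of $m/n$, computed by Euclid's algorithm. It is zero when $n$ divides $m$, equals one bit when $n=2m$, and tends to one nat as $n/m\to\infty$.

## 1 Introduction

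Information can normally be given to one person without being taken from another. This changes when the recipients must learn nothing about each other. He, Sandomirskiy and Tamuz (2021) call signals *private private* if they are mutually independent. They prove that the mutual informations between such signals and the state sum to at most the entropy of the state, which thus becomes a pie to be shared. For a binary state, they show that some of the pie disappears whenever two signals are informative, and they liken this to cutting with a blunt knife.

How blunt is the knife? Consider a committee of $n$ members with independent views that must select one of $m$ proposals, each equally likely ex ante. The procedure should reflect every member equally, and as strongly as possible. The members' views are private private signals about the decision, so the common share is at most $(\ln m)/n$. Letting a randomly drawn member decide wastes more than $\ln n$ nats in total, for $n\ge2$ and large $m$. One might expect the waste to grow with $n$ under every procedure, since more pieces require more cuts. We show that it need not.

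**Main Results.** For any prior on a finite set and any number of agents, all but one nat of the entropy can be divided in arbitrary proportions (Theorem 1). The construction presents the states one after another and lets the agents independently claim them.

Our main result concerns a uniform state and equal shares. Tile a $1\times(m/n)$ rectangle by repeatedly cutting off the largest possible square. As $m\to\infty$, the least waste is, up to a vanishing error, the area-weighted average of
$$-\frac{(1-x)\ln(1-x)}{x}$$
over the side lengths $x$ of these squares (Theorem 2). It follows that the constant in Theorem 1 is optimal. It also follows that adding agents can reduce the waste: for large $m$, dividing among $2m$ agents is cheaper than dividing among $1.8m$. Most of the work is in the lower bound, which covers arbitrary signal spaces.

We also show that, for any full-support prior, a division among $n$ informative signals with no waste at all exists exactly when $n<m$ (Proposition 2).

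**Applications.** He, Sandomirskiy and Tamuz use their inequality to bound the responsiveness of social choice rules. For independent, identically distributed nonatomic types, we obtain an anonymous rule that comes within one nat of their bound on total responsiveness.

**More Related Literature.** Later work on private private information includes Strack and Yang (2024) on privacy-preserving signals, Yang and Yang (2025) on the extreme points of the binary-state problem, and Liu, Tang, Wang and Zhang (2026) on auctions.

The closest constructions come from information theory. The strong functional representation lemma of Li and El Gamal (2018) complements a *given* signal with a second, independent one, at a waste logarithmic in the information of the first. Li (2020) writes any discrete variable of entropy $H$ bits as a function of $n$ i.i.d. variables, each of entropy at most $1.59H/n+2.43$ bits. That result bounds the entropy of the pieces, whereas we bound what each piece reveals on its own. Our construction shares with Li's the device of splitting a variable into a maximum of independent ones. Courtade and Kumar (2014) and Javanmard and Woodruff (2026) bound sums of coordinatewise mutual informations for Boolean functions of uniform bits. We know of no earlier bound on the waste that is uniform in the prior and the number of agents, and no earlier determination of its limit.

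The Euclidean assignment of states to agents is the greedy coupling of Kocaoglu et al. (2017), applied to two uniform distributions. We prove the extremal property of it that we need, without claiming novelty for that step. Our lower bound uses an inequality of Esseen (1968) and the antichain idea of Erdős (1945). It also uses Lindeberg's replacement method, with couplings of the kind familiar from Poisson approximation (Barbour, Holst and Janson, 1992).

## 2 Model

The state $\omega$ takes values in $\{1,\dots,m\}$ and has a full-support prior $p$. Agent $i\in\{1,\dots,n\}$ observes a signal $s_i$, and we write $s=(s_1,\dots,s_n)$. The structure $(\omega,s_1,\dots,s_n)$ is *private private* if the signals are mutually independent. Entropy $H(p)$, binary entropy $h$, mutual information $I$ and relative entropy $D$ are measured in nats.

**Definition 1.** The *waste* of a private private structure is $\Delta=H(p)-\sum_i I(\omega;s_i)$.

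Let $R_k$ be the law of $s$ given $\omega=k$, and let $P_k$ be the product of its marginals. For independent signals, the chain rule gives
$$I(\omega;s)-\sum_i I(\omega;s_i)=\sum_k p_k\,D(R_k\|P_k)\ge0. \tag{1}$$
In particular $\Delta\ge0$, which is the inequality of He, Sandomirskiy and Tamuz.

Information can always be discarded. Independently replacing $s_i$ by a blank with probability $t$ preserves privacy and multiplies $I(\omega;s_i)$ by $1-t$.

Two functions on $[0,1]$ appear throughout:
$$g(x)=-(1-x)\ln(1-x),\qquad u(x)=x-g(x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$
They satisfy $g(0)=g(1)=0$ and $x(1-x)\le g(x)\le x$.

## 3 Sequential Claims and the One-Nat Bound

An *assignment* is a nonnegative matrix $b=(b_{ik})$ with $\sum_i b_{ik}=1$ for every state $k$. We think of $b_{ik}$ as agent $i$'s stake in state $k$. Put
$$\bar p_k=p_k+\dots+p_m,\qquad Q_k=p_k/\bar p_k,\qquad H_k=\bar p_k\,h(Q_k).$$
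By the chain rule, $\sum_kH_k=H(p)$.

**Definition 2.** In the *sequential structure* of an assignment $b$, agent $i$ claims state $k<m$ with probability $1-(1-Q_k)^{b_{ik}}$, independently across all pairs $(i,k)$. Her signal is the list of her claims. The state is the first one claimed by anybody, or $m$ if there are no claims.

State $k<m$ is claimed with probability $Q_k$, so $\omega$ has distribution $p$. The signals are independent by construction.

**Proposition 1.** *In the sequential structure of $b$, every agent $i$ satisfies*
$$I(\omega;s_i)\ge\sum_k\big(b_{ik}H_k-p_k\,g(b_{ik})\big).$$

Thus state $k$ contributes at most $p_k\sum_i g(b_{ik})$ to the waste. This is zero if the state has a single owner, and it never exceeds $p_k$. Taking $b_{ik}=a_i$ and discarding any surplus gives our first theorem.

**Theorem 1.** *For every prior $p$ on a finite set and all shares $a_1,\dots,a_n\ge0$ summing to one, some private private structure satisfies*
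$$I(\omega;s_i)\ge a_iH(p)-g(a_i)\ge a_i\big(H(p)-1\big)\qquad\text{for all }i.$$
*Hence every nonnegative vector with sum at most $H(p)-1$ is the vector of mutual informations of a private private structure with prior $p$.*

The same construction shows when the waste can be avoided entirely.

**Proposition 2.** *For any full-support prior on $m$ states, there is a private private structure with zero waste and $n$ signals, all informative, if and only if $n\le m-1$.*

He, Sandomirskiy and Tamuz obtain zero waste from product state spaces. Proposition 2 shows that a product structure is not needed. With three states, for instance, the first signal can decide whether $\omega=1$, and the second can choose between states $2$ and $3$ in case it is not.

## 4 Equal Shares and Euclid's Algorithm

Let the prior now be uniform. The least waste of an equal division is
$$\Delta(m,n)=\ln m-n\cdot\sup\,\min_i I(\omega;s_i),$$
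where the supremum is over all private private structures with $n$ signals.

**Definition 3.** Given $r>0$, start with a $1\times r$ rectangle and repeatedly cut off a square whose side is the shorter side of what remains. Let $x_1\ge x_2\ge\cdots$ be the sides of the squares, so that $\sum_jx_j^2=r$. Define
$$\Phi(r)=\frac1r\sum_j x_j\,g(x_j).$$

The function $\Phi$ takes values in $[0,1]$ and vanishes exactly at the positive integers. It is continuous, and it tends to $1$ as $r\to0$ and to $0$ as $r\to\infty$ (Lemma 1).

**Theorem 2.** *For a uniform prior on $m$ states and equal shares,*
$$\lim_{m\to\infty}\ \sup_{n\ge1}\ \big|\Delta(m,n)-\Phi(m/n)\big|=0.$$

Some values of the limit are as follows.

| $n/m$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $9/5$ | $2$ | $3$ | $10$ |
|---|---|---|---|---|---|---|---|---|
| $\Phi(m/n)$ | $0$ | $0.231$ | $0$ | $0.637$ | $0.705$ | $0.693$ | $0.811$ | $0.948$ |

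With an integer number $K\ge2$ of agents per state, the limit is $(K-1)\ln\frac{K}{K-1}$. Taking $n=m^2$ gives the following.

**Corollary 1.** *The last assertion of Theorem 1 fails if $H(p)-1$ is replaced by $H(p)-c$, for any constant $c<1$.*

We outline the proof of Theorem 2, which is given in the Appendix. For the upper bound, equal shares require each agent to hold total stakes of about $m/n$. Since $g$ is concave, the stakes should be as large as possible, and packing them greedily is Euclid's algorithm.

For the lower bound, we show that a structure with bounded waste has three ways to single out a typical state.

1. Some agent makes a *claim*, that is, receives a signal that favors the state much more than her other signals would. If agent $i$ is the last claimant with probability $b_{ik}$, this costs at least $\sum_i g(b_{ik})$.
2. The state survives many small chances of being *vetoed*.
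3. A *coalition* of agents, none decisive alone, jointly points to the state.

In the last two cases, the success of one state does almost nothing to prevent the success of another. The states then compete like independent long shots, and we show that this costs a full nat. Only claims can be cheaper, and equal shares subject them to the same packing constraint as in the upper bound.

The theorem is asymptotic in $m$. We do not determine $\Delta(m,n)$ for fixed $m$.

## 5 Application to Responsiveness of Social Choice Rules

Suppose that $n$ agents have i.i.d. types with a nonatomic distribution, and that a rule maps the types to an outcome $\omega$. Following He, Sandomirskiy and Tamuz, we set incentives aside and call the mutual information between an agent's type and $\omega$ the rule's *responsiveness* to that agent. An anonymous rule with outcome distribution $p$ has responsiveness at most $H(p)/n$.

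A nonatomic type can be used to generate the claims of Definition 2. With $b_{ik}=1/n$, the resulting rule is symmetric in the agents.

**Corollary 2.** *For i.i.d. nonatomic types and any distribution $p$ on finitely many outcomes, some deterministic anonymous rule has outcome distribution $p$ and responsiveness at least $(H(p)-1)/n$ to every agent.*

By Theorem 2, this rule is optimal up to $o(1/n)$ when $p$ is uniform, $m\to\infty$ and $n/m\to\infty$. In that regime, every rule with a uniform outcome has responsiveness at most $(\ln m-1+o(1))/n$ to some agent, even if it is randomized or not anonymous.

# Appendix

## A Omitted Proofs

### A.1 Preliminary Lemmas

**Lemma 1.** *The function $\Phi$ is continuous on $(0,\infty)$, and $1-r\le\Phi(r)\le1/r$.*

*Proof.* We have $1-\Phi(r)=r^{-1}\sum_jx_ju(x_j)$ and $u(x)\le x^2$. Since $x_j\le r$, the lower bound follows. Unit squares contribute nothing to $\Phi$, and the other squares have total area below one, which gives the upper bound.

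Set $x_j=0$ after the algorithm terminates. A cut maps the sides $(y,z)$ to $(\min(y,z),|y-z|)$, so each $x_j$ is continuous in $r$. Since $Jx_J^2\le r$, the tail $\sum_{j>J}x_ju(x_j)$ is at most $r\sqrt{r/J}$. The series therefore converges locally uniformly. ∎

**Lemma 2.** *(i) Some assignment has $\sum_kb_{ik}=m/n$ for all $i$ and $\frac1m\sum_{i,k}g(b_{ik})=\Phi(m/n)$.*

*(ii) If $b_{ik}\ge0$, $\sum_ib_{ik}\le1$ for all $k$, and $\sum_kb_{ik}\le m/n$ for all $i$, then $\frac1m\sum_{i,k}u(b_{ik})\le1-\Phi(m/n)$.*

*Proof.* (i) Suppose that $nz$ states each have $y$ left to assign, and that $ny$ agents each have capacity $z$ left. Initially $(y,z)=(1,m/n)$. If $z\le y$, give each remaining state its own agent, with stake $z$. This leads to the situation $(y-z,z)$. The case $y<z$ is symmetric. A square of side $x$ thus produces $nx$ entries equal to $x$, and $\sum g(b_{ik})=n\sum_jx_jg(x_j)=m\Phi(m/n)$.

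(ii) Fix $t\in(0,1)$. Consider a $y\times z$ rectangle with rational sides, cut into squares of sides $x_j$. We claim that there are $\alpha\in[0,(y-t)_+]$ and $\beta\in[0,(z-t)_+]$ such that $\alpha z+\beta y=\sum_jx_j(x_j-t)_+$ and
$$\min(cy,dz)-t(c+d-1)\le\alpha c+\beta d \tag{2}$$
for all integers $c,d\ge0$, not both zero.

We use induction on the number of squares. If $\min(y,z)\le t$, take $\alpha=\beta=0$. Otherwise assume by symmetry that $t<z\le y$, and let $\alpha',\beta'$ work for $(y-z,z)$. Set $\beta=\beta'$ and $\alpha=\alpha'+z-t-\beta'$. These lie in the required ranges, and
$$\alpha z+\beta y=\alpha'z+\beta'(y-z)+z(z-t).$$
For $d\ge c$, inequality (2) is the inductive inequality for $(c,d-c)$ with $c(z-t)$ added to both sides. For $d<c$, its left side is at most $d(z-t)\le d(\alpha+\beta)\le\alpha c+\beta d$. This proves the claim.

Now take $(y,z)=(1,m/n)$, and join agent $i$ to state $k$ when $b_{ik}>t$. A connected component with $c$ states and $d$ agents has at least $c+d-1$ edges, whose entries sum to at most $\min(cy,dz)$. Summing (2) over the components gives
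$$\sum_{i,k}(b_{ik}-t)_+\le\alpha m+\beta n=n\sum_jx_j(x_j-t)_+.$$
Since $u(x)=\int_0^1(x-t)_+\frac{dt}{1-t}$, integration yields $\sum u(b_{ik})\le n\sum_jx_ju(x_j)=m(1-\Phi(m/n))$. ∎

The next lemma gives the cost of claims. We set $\max\emptyset=0$.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent real random variables, let $c_1,\dots,c_n$ be reals, and let $J$ be an interval of length less than $M$. For $N\subseteq\{1,\dots,n\}$ put*
$$\mu(N)=\mathbb P\Big[Y_i>c_i\text{ for }i\in N,\ \ Y_i\le c_i-M\text{ for }i\notin N,\ \ \sum_iY_i\in J\Big].$$
*If $\rho\ll\mu$ is a probability distribution on subsets and $b_i=\rho(\max N=i)$, then*
$$\sum_N\rho(N)\ln\frac{\rho(N)}{\mu(N)}\ge\sum_{i=1}^ng(b_i).$$

*Proof.* Let $\alpha$ be the law of the set $\{i:Y_i>c_i\}$, which is a product measure. For each $i$, independently draw a high value from the law of $Y_i$ given $Y_i>c_i$, and a low value from its law given $Y_i\le c_i-M$. If either event is null, use any constant in the corresponding range. Let $\mathcal A$ be the family of sets $N$ for which the high values on $N$ and the low values off $N$ sum to a point of $J$. Then $\mathcal A$ is an antichain, and $\mu(N)\le\alpha(N)\,\mathbb P[N\in\mathcal A]$.

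Put $\theta_i=\rho(i\in N)$ and $\tau_i=\rho(\max N\ge i)$, so that $b_i\le\theta_i\le\tau_i$. Take independent bits with means $\theta_i/\tau_i$, where $0/0=0$. Let $q(N)$ be the probability that they agree with the indicator of $N$ at all $i\le\max N$. For distinct members of an antichain these events are disjoint. Hence $\sum_{N:\mu(N)>0}\mu(N)q(N)/\alpha(N)\le1$. By Jensen's inequality,
$$\sum_N\rho\ln\frac\rho\mu\ \ge\ \sum_N\rho\ln\frac q\alpha\ \ge\ \sum_i\big(h(\theta_i)-\tau_ih(\theta_i/\tau_i)\big).$$
The $i$th summand has derivative $\ln\frac{1-\theta_i}{\tau_i-\theta_i}\ge0$ in $\theta_i$, so we may replace $\theta_i$ by $b_i=\tau_i-\tau_{i+1}$. The sum then telescopes to $\sum_ig(b_i)-\tau_1\ln\tau_1\ge\sum_ig(b_i)$. ∎

The last lemma gives the cost of competition among long shots.

**Lemma 4.** *Let $X_1,\dots,X_m$ be independent, nonnegative and finitely valued, with $\mathbb P[X_k>0]\le\kappa<1$. For every $z>0$,*
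$$\mathbb E\ln\max\Big(z,\ e\max_kX_k\Big)\le\kappa+\ln\Big(z+\frac{\sum_k\mathbb EX_k}{1-\kappa}\Big).$$

*Proof.* Replacing $e$ by $e^{1-\kappa}$ lowers the left side by at most $\kappa$. List the pairs $(k,y)$ with $\mathbb P[X_k=y]>0$ and $e^{1-\kappa}y>z$ in decreasing order of $y$. Test in turn whether $X_k=y$, so that the first success determines the maximum. Given that all earlier tests failed, a test succeeds with probability
$$q=\mathbb P[X_k=y\mid X_k\le y]\le\min\Big(\kappa,\frac{\mathbb P[X_k=y]}{1-\kappa}\Big).$$
For any $z'>0$, the bound $g(q)\ge q(1-\kappa)$ and concavity of the logarithm give
$$q\ln(e^{1-\kappa}y)+(1-q)\ln z'\le q\ln y+(1-q)\ln\frac{z'}{1-q}\le\ln(qy+z').$$
By backward induction along the list, the expected logarithm of the maximum is at most $\ln(z+\sum qy)$. ∎

### A.2 Proof of Proposition 1

Let $y_{ik}$ indicate that $i$ claims $k<m$. These bits are independent, so (1) gives $I(\omega;s_i)\ge\sum_{k<m}I(\omega;y_{ik})$. The event $\{\omega\ge k\}$ has probability $\bar p_k$ and is independent of the claims on $k$. On this event, $\omega$ reveals $\max_jy_{jk}$. Writing $Q=Q_k$, $x=1-Q$ and $b=b_{ik}$, we get
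$$I(\omega;y_{ik})\ge\bar p_k\,I\big(\max_jy_{jk};y_{ik}\big)=\bar p_k\big(h(Q)-x^bh(x^{1-b})\big).$$
Bernoulli's inequality gives $x^b-x\le(1-b)Q\le1-x^{1-b}$. Hence, for $b<1$,
$$\begin{aligned}x^bh(x^{1-b})&=-(1-b)x\ln x+(x^b-x)\ln\frac1{1-x^{1-b}}\\&\le-(1-b)x\ln x+(1-b)Q\ln\frac1{(1-b)Q}=(1-b)h(Q)+Q\,g(b).\end{aligned}$$
For $b=1$ both sides vanish. Thus $I(\omega;y_{ik})\ge b_{ik}H_k-p_kg(b_{ik})$. The term $k=m$ in the proposition is nonpositive because $H_m=0$. ∎

### A.3 Proof of Proposition 2

If $n\le m-1$, give each state a single owner, so that every agent owns some $k<m$. By Proposition 1, all signals are informative and the waste is zero.

Conversely, by (1), zero waste makes the signals conditionally independent given $\omega$. For each $i$, choose an event $E_i$ determined by $s_i$ such that $f_i(\omega)=\mathbb P[E_i\mid\omega]-\mathbb P[E_i]$ is not identically zero. For $i\ne j$,
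$$\mathbb E[f_if_j]=\mathbb P[E_i\cap E_j]-\mathbb P[E_i]\,\mathbb P[E_j]=0.$$
So the $f_i$ are $n$ nonzero orthogonal vectors in the $(m-1)$-dimensional space of mean-zero functions of $\omega$. ∎

### A.4 Proof of Theorem 2: The Upper Bound

From now on, $H=\ln m$ and $m$ is large. For the uniform prior, $\ln(m-k+1)\le mH_k\le H+1$.

Reserve the first $d=\lceil2m/H\rceil$ states, and assign the other $m'=m-d$ by Lemma 2(i). Put
$$y_i=\sum_{k>d}\Big(b_{ik}H_k-\frac{g(b_{ik})}m\Big),\qquad z=\sum_{k\le d}\Big(H_k-\frac1m\Big)>0.$$
Then $\sum_iy_i+z=H-\lambda$, where $\lambda=(m'\Phi(m'/n)+d)/m\le1$. Moreover,
$$y_i\le\frac{(1-2/H)(H+1)}n\le\frac{H-1}n.$$
The numbers $a_i=\big((H-\lambda)/n-y_i\big)/z$ are therefore nonnegative and sum to one.

Set $b_{ik}=a_i$ for $k\le d$. By Proposition 1 and $g(a_i)\le a_i$, every agent gets at least $y_i+a_iz=(H-\lambda)/n$. Thus $\Delta(m,n)\le\lambda$. By Lemma 1, $\Phi(r)$ is uniformly continuous in $\ln r$. Since $m'/m\to1$, we have $\lambda=\Phi(m/n)+o(1)$ uniformly in $n$. ∎

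### A.5 Proof of Theorem 2: The Lower Bound

Fix $A\ge1$ and $\eta\in(0,1/20)$, and put
$$\varepsilon=\eta/10,\qquad C=3/\eta^2,\qquad M=2C+5.$$
If $n<m/A$, then $\Delta(m,n)\ge0\ge\Phi(m/n)-1/A$. So assume $n\ge m/A$. The symbols $O$ and $o$ refer to $m\to\infty$. They may depend on $A$ and $\eta$, but are uniform in everything else.

Given any structure, we can quantize its signals to finitely many values with an arbitrarily small loss of information. We can then discard information until all agents have the same amount. It thus suffices to bound from below the waste $\Delta$ of a structure with finite signal spaces and $I(\omega;s_i)\le H/n$ for all $i$. Since $\Phi\le1$, we may assume $\Delta\le1$.

#### Step 1. Weights and good states

Let $P_i$ be the law of $s_i$, let $P$ be the law of $s$, and let $P_{ik}$ be the law of $s_i$ given $\omega=k$. Recall that $P_k$ denotes the product of the $P_{ik}$ over $i$; the index $i$ always refers to an agent, and $k,l$ to states. Define
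$$L_{ik}=\frac{dP_{ik}}{dP_i},\qquad D_{ik}=D(P_{ik}\|P_i),\qquad W_k(s)=\frac1m\prod_iL_{ik}(s_i).$$
Expectations are under the true distribution unless stated otherwise. We have
$$\Delta=-\mathbb E\ln W_\omega,\qquad \mathbb E\sum_kW_k=1,\qquad\sum_kD_{ik}\le\frac{mH}n\le AH. \tag{3}$$
Also $D_{ik}=\mathbb E\varphi(L_{ik})$, where $\varphi(x)=x\ln x-x+1\ge0$. Hence
$$P_{ik}[\ln L_{ik}>y]\le\frac{D_{ik}}{y-1}\qquad(y>1). \tag{4}$$
Since $R_k\le mP$ and $P_k=mW_kP$,
$$R_k\le e^CP_k\quad\text{on }\{|\ln W_k|\le C\}. \tag{5}$$

Call $k$ *good* if $R_k[|\ln W_k|>C]\le\eta$ and $\sum_iD_{ik}\le H/\eta$. By (3), $\mathbb E|\ln W_\omega|\le\Delta+2\le3$, and $\sum_iD_{ik}$ averages at most $H$ over $k$. By Markov's inequality, at least $(1-2\eta)m$ states are good.

#### Step 2. Small influences are nearly pure vetoes

For good $k$, let $S_k=\{i:D_{ik}<m^{-\varepsilon}\}$. For $i\in S_k$, put
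$$G_{ik}=\{\tfrac12\le L_{ik}\le2\},\qquad v_{ik}=P_i[G_{ik}^c],$$
$$\nu_{ik}=P_{ik}[G_{ik}^c]+\mathbb E\Big[\Big(L_{ik}-\frac1{1-v_{ik}}\Big)^2;\,G_{ik}\Big].$$
As $\varphi$ is bounded away from zero off $[\frac12,2]$, we have $v_{ik}=O(D_{ik})=o(1)$. The quantity $\nu_{ik}$ measures how far $P_{ik}$ is from $P_i[\,\cdot\mid G_{ik}]$.

**Lemma 5.** *For good $k$, $\sum_{i\in S_k}\nu_{ik}=O(1)$.*

*Proof.* We use the inequality of Esseen (1968): for independent real random variables $Y_i$ with independent copies $Y_i'$, and an absolute constant $c$,
$$\sup_x\mathbb P\Big[x\le\sum_iY_i\le x+1\Big]\le c\Big(\sum_i\sigma_i\Big)^{-1/2},\qquad\sigma_i=\mathbb E\min\big((Y_i-Y_i')^2,1\big).$$
Apply it to $Y_i=\ln L_{ik}$ under $P_k$. By (5), $P_k[|\ln W_k|\le C]\ge e^{-C}/2$. Hence $\sum_i\sigma_i=O(1)$, and it remains to show that $\nu_{ik}=O(\sigma_i)$ for $i\in S_k$.

The ratio $\varphi(x)/x$ is bounded away from zero when $|\ln x|>\frac12$. So $|Y_i'|\le\frac12$ with probability $1-o(1)$. Off $G_{ik}$ we have $|Y_i|>\ln2>\frac12$, and thus $P_{ik}[G_{ik}^c]=O(\sigma_i)$.

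For $x,x'\in[\frac12,2]$, the square $(x-x')^2$ is at most a constant times $xx'\min(\ln^2(x/x'),1)$. So the variance of $L_{ik}$ under $P_i[\,\cdot\mid G_{ik}]$ is $O(\sigma_i)$. Its mean under that law is $(1-P_{ik}[G_{ik}^c])/(1-v_{ik})$. These facts give $\nu_{ik}=O(\sigma_i)$. ∎

Call agent $i$ *major* for state $k$ if $D_{ik}\ge m^{-2\varepsilon}$, and *minor* otherwise. A good state has $O(Hm^{2\varepsilon})$ major agents, and its minor agents lie in $S_k$. By (3), each agent is major for $O(Hm^{2\varepsilon})$ states.

A good state is a *veto state* if $\sum_{i\text{ minor}}v_{ik}\ge\sqrt H$. Otherwise it is *ordinary*.

#### Step 3. Isolating a sample of the vetoes

Form a set $B$ by including each agent independently with probability $H^{-1/4}$. For each good $k$, with probability $1-o(1)$,
$$\sum_{i\in B\cap S_k}\nu_{ik}\le H^{-1/8},\qquad\sum_{i\in B}D_{ik}\le H^{7/8}, \tag{6}$$
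and, if $k$ is a veto state,
$$\sum_{i\in B,\ i\text{ minor}}v_{ik}\ge H^{1/8}. \tag{7}$$
Here (6) follows from Markov's inequality. For (7), use Chebyshev's inequality: the sum has mean at least $H^{1/4}$ and variance at most its mean.

Fix a set $B$ for which these conditions fail for only $o(m)$ good states, and stop calling those states good. At least $(1-3\eta)m$ good states remain.

For good $k$, let $\bar L_{ik}=\mathbf 1_{G_{ik}}/(1-v_{ik})$ if $i\in B\cap S_k$, and $\bar L_{ik}=L_{ik}$ otherwise. Each $\bar L_{ik}$ has mean one, and the modified ones are at most $2$. Put $\bar W_k=\frac1m\prod_i\bar L_{ik}$, and let $\bar P_k=m\bar W_kP$, a product probability measure.

For the modified coordinates, $\mathbb E(\sqrt{L_{ik}}-\sqrt{\bar L_{ik}})^2\le\nu_{ik}$. Squared Hellinger distance is subadditive over products, so (6) gives
$$\|P_k-\bar P_k\|_1=o(1),\qquad\text{and hence}\qquad P_k\big[|\ln(\bar W_k/W_k)|>\eta\big]=o(1). \tag{8}$$

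Let $F_k$ be the event $\prod_{i\in B\setminus S_k}L_{ik}\le m^{\varepsilon/10}$. Under $\bar P_k$, the logarithm of this product has mean at most $H^{7/8}$, and its negative part has mean at most one. Thus $\bar P_k[F_k^c]=o(1)$. By (6) and $v_{ik}=O(D_{ik})$,
$$\prod_{i\in B}\bar L_{ik}\le m^{\varepsilon/10+o(1)}\quad\text{on }F_k. \tag{9}$$

#### Step 4. Claims and coalitions

Let $k$ be ordinary. We choose thresholds $c_{ik}$, with one common value in $[M+1,\frac18\ln H]$ for the minor agents and one in $[(1-2\eta)H,(1-\eta)H]$ for the major agents. Call a profile *separated* if no $i$ has $c_{ik}-M<\ln\bar L_{ik}\le c_{ik}$.

Under $\bar P_k$, the expected number of minor agents with $\ln\bar L_{ik}>1$ is $O(1)$, by Lemma 5. The expected number of agents with $\ln\bar L_{ik}>H/2$ is $O(1)$, by (4). Both ranges for the thresholds have lengths tending to infinity. By the pigeonhole principle, we can choose the thresholds so that $s$ is separated with $\bar P_k$-probability $1-o(1)$.

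Define the set of claimants and the coalition event by
$$N_k=\{i:\ln\bar L_{ik}>c_{ik}\},$$
$$K_k=\Big\{\prod_{i\text{ major}}\bar L_{ik}\ge m^{1-\varepsilon},\ \text{ and }\ \bar L_{ik}\le m^{1-\eta}\text{ for all major }i\Big\}.$$

**Lemma 6.** *For ordinary $k$, $\ \bar P_k\big[N_k=\emptyset,\ K_k^c,\ \ln\bar W_k\ge-C-1\big]=o(1)$.*

*Proof.* On this event every major agent has $\bar L_{ik}\le m^{1-\eta}$, so the product over major agents is below $m^{1-\varepsilon}$. Every minor agent has $\bar L_{ik}\le H^{1/8}$. Hence
$$\prod_{i\text{ minor}}\bar L_{ik}\mathbf 1\{\bar L_{ik}\le H^{1/8}\}\ge e^{-C-1}m^{\varepsilon}.$$
The $\bar P_k$-mean of the $i$th factor is
$$\mathbb E[\bar L_{ik}^2;\bar L_{ik}\le H^{1/8}]\le1+\mathbb E[(\bar L_{ik}-1)^2;\bar L_{ik}\le H^{1/8}]\le1+O(\nu_{ik}+H^{1/4}v_{ik}).$$
As $k$ is ordinary, the product has mean at most $\exp(O(H^{3/4}))=m^{o(1)}$. Markov's inequality finishes the proof. ∎

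For good $k$, let $T_k$ be the set of profiles such that:

- $|\ln W_k|\le C$, $\ |\ln(\bar W_k/W_k)|\le\eta$, and $F_k$ holds;
- if $k$ is ordinary, the profile is separated, and $N_k\ne\emptyset$ or $K_k$ holds.

By (5), (8) and the estimates above, $R_k[T_k]\ge1-2\eta$. On $T_k$ we also have $R_k\le e^{C+1}\bar P_k$.

For ordinary $k$, let $\rho_k$ be the law of $N_k$ under $R_k[\,\cdot\mid T_k]$, and put
$$b_{ik}=\rho_k(\max N=i),\qquad\mu_k(N)=\bar P_k\big[s\text{ separated},\ |\ln\bar W_k|\le C+2,\ N_k=N\big].$$
Then $\rho_k\le2e^{C+1}\mu_k$, so $\psi_k=\eta+\rho_k/\mu_k$ is $O(1)$, where $0/0=0$. For veto states, set $N_k=\emptyset$, $\psi_k=1$ and $b_{ik}=0$. For every good $k$,
$$\mathbb E\big[\ln\psi_k(N_k)+\mathbf 1\{N_k=\emptyset\}\ \big|\ \omega=k,\ s\in T_k\big]\ge1-\sum_iu(b_{ik}). \tag{10}$$
For veto states this is trivial. For ordinary states it follows from Lemma 3, applied under $\bar P_k$, and from $\rho_k(\emptyset)=1-\sum_ib_{ik}$.

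#### Step 5. Scores

Fix a Lipschitz function $f$ on $[0,\infty)$ with $0\le f(x)\le x$, such that $f(x)=x$ when $|\ln x|\le C+1$ and $f(x)=0$ when $|\ln x|\ge C+2$. The *score* of a good state is
$$Z_k=\psi_k(N_k)\,f(\bar W_k)\,\mathbf 1_{F_k}.$$
Scores are $O(1)$, and
$$\mathbb EZ_k\le\frac{1+\eta+o(1)}m. \tag{11}$$
Indeed, for ordinary $k$ we have $m\,\mathbb EZ_k\le\sum_N\psi_k(N)\mu_k(N)+o(1)$, where the error accounts for profiles that are not separated. For veto states, $Z_k\le\bar W_k$.

Let $U_k=Z_k\mathbf 1\{N_k\ne\emptyset\}$. Let $X_k=Z_k$ for veto states and $X_k=Z_k\mathbf 1\{N_k=\emptyset\}\mathbf 1_{K_k}$ for ordinary states. Then $U_k+X_k\le Z_k$, and both terms depend on $s_i$ only through $\bar L_{ik}(s_i)$. Taking maxima over good states, define
$$V=\max\Big(\eta,\ \max_kU_k,\ e\max_kX_k\Big).$$

Let $T$ be the event that $\omega$ is good and $s\in T_\omega$, so that $\mathbb P[T]\ge1-5\eta$. On $T$,
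$$\ln V\ge\ln W_\omega-\eta+\ln\psi_\omega(N_\omega)+\mathbf 1\{N_\omega=\emptyset\}.$$
Off $T$, we have $\ln V\ge\ln\eta$. Since $\mathbb EW_\omega\le1$, Jensen's inequality gives $\mathbb E[\ln W_\omega;T^c]\le5\eta\ln\frac1{5\eta}$. Combining these facts with (3) and (10), we obtain
$$\mathbb E\ln V\ge1-\Delta-\frac1m\sum_{i,k}u(b_{ik})-13\,\eta\ln\frac1\eta, \tag{12}$$
where $b_{ik}=0$ for states that are not good.

#### Step 6. Decoupling

We now bound $\mathbb E\ln V$ from above. Give each good state a block of agents $\Lambda_k$. For a veto state, it consists of the minor agents in $B$. For an ordinary state, it consists of all major agents.

Independently for each $k$, draw fresh signals from $P_i$ for the agents $i\in\Lambda_k$. Let $X_k^*$ be the value of $X_k$ when these replace the corresponding coordinates of $s$. Define $V^*$ like $V$, with $X_k^*$ in place of $X_k$.

**Lemma 7.** $\mathbb E\ln V\le\mathbb E\ln V^*+o(1)$.

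*Proof.* We replace $X_k$ by $X_k^*$ one state at a time, starting with the veto states. At the turn of $k$, let $V_{-k}\ge\eta$ be the maximum of all the other terms. It is a function of $s$ and of the fresh signals of earlier states, and we suppress the latter from the notation. With $\ln_+=\max(\ln,0)$, the logarithm of the overall maximum is
$$\ln V_{-k}+\ln_+(eX_k/V_{-k}).$$
Only the second summand is affected by the replacement.

*Veto states.* Condition on the signals outside $B$. Call a good state $l$ *alive* if $\frac1m\prod_{i\notin B}L_{il}\ge m^{-\varepsilon/9}$. By (9), a state that is not alive has score zero whatever the signals in $B$. The expected number of alive states is at most $m^{\varepsilon/9}$. Since all the logarithms are bounded, we may assume at a cost of $o(1)$ that at most $m^{\varepsilon/8}$ states are alive.

For an alive veto state $k$, write $X_k=x\,\mathbf 1_E$. Here $E$ is the event that $s_i\in G_{ik}$ for all $i\in\Lambda_k$, and $x$ depends only on signals outside $\Lambda_k$. Obtain $\tilde s$ from $s$ by redrawing from $P_i[\,\cdot\mid G_{ik}]$ each $s_i$ with $i\in\Lambda_k$ and $s_i\notin G_{ik}$. Then $\tilde s$ has the law of $s$ given $E$. The replacement lowers the expectation by
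$$\mathbb P[E]\ \mathbb E\Big[\ln_+\frac{ex}{V_{-k}(\tilde s)}-\ln_+\frac{ex}{V_{-k}(s)}\Big]\le O(1)\,\mathbb P\big[V_{-k}(\tilde s)<V_{-k}(s)\big].$$

Consider a positive term of $V_{-k}(s)$ belonging to a state $l$, which must be alive. This term is unchanged if every redrawn coordinate $i$ lies in $S_l$ and lands in $G_{il}$, because $\bar L_{il}$ has a single positive value for $i\in B\cap S_l$. The probability that this condition fails is at most
$$\sum_{i\in\Lambda_k\setminus S_l}v_{ik}+2\sum_{i\in\Lambda_k\cap S_l}v_{ik}v_{il}=O(Hm^{-\varepsilon}).$$
Indeed, the first sum has $O(Hm^\varepsilon)$ terms, each $O(m^{-2\varepsilon})$. In the second, $v_{il}=O(m^{-\varepsilon})$ and $\sum_iv_{ik}=O(H)$. There are at most $m^{\varepsilon/4}$ pairs of alive states, so the total cost is $o(1)$.

*Ordinary states.* We no longer condition on any signals. Let $\tilde s$ be $s$ with the fresh signals of $k$ inserted on $\Lambda_k$. It has the same law as $s$, and $X_k^*=X_k(\tilde s)$. The replacement therefore lowers the expectation by
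$$\mathbb E\Big[\ln_+\frac{eX_k^*}{V_{-k}(\tilde s)}-\ln_+\frac{eX_k^*}{V_{-k}(s)}\Big]\le\frac1\eta\,\mathbb E\Big[\mathbf 1_{K_k}(\tilde s)\big(V_{-k}(s)-V_{-k}(\tilde s)\big)_+\Big]. \tag{13}$$
Note that $\mathbf 1_{K_k}(\tilde s)$ depends only on the fresh signals of $k$.

For a good state $l$ and $i\in\Lambda_k$, put
$$\delta_{il}=\mathbf 1\{i\text{ major for }l\}+\min\big(1,|L_{il}(s_i)-1|\big)+|L_{il}(\tilde s_i)-1|.$$
We claim that for $\xi=U_l$ and for $\xi=X_l$,
$$\big(\xi(s)-\xi(\tilde s)\big)_+\le O(1)\,\bar W_l(s)\sum_{i\in\Lambda_k}\delta_{il}. \tag{14}$$
We may assume $\xi(s)>0$, so that $|\ln\bar W_l(s)|\le C+2$. If the sum is at least $\frac12$, then (14) holds because scores are bounded. Otherwise every $i\in\Lambda_k$ is minor for $l$, with $s_i,\tilde s_i\in G_{il}$. Then $N_l$, $F_l$ and $K_l$ are unaffected, while $\ln\bar W_l$ changes by at most twice the sum. Since $f$ is Lipschitz, (14) follows.

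Take expectations in (14) given the fresh signals of $k$. Using $\bar L_{il}\min(1,|L_{il}-1|)\le2|L_{il}-1|$, we get the bound
$$\frac{O(1)}m\sum_{i\in\Lambda_k}\Big(\mathbf 1\{i\text{ major for }l\}+\mathbb E|L_{il}-1|+|L_{il}(\tilde s_i)-1|\Big). \tag{15}$$
The same bound holds for an already replaced term $X_l^*$. That term is $X_l$ evaluated at a profile with law $P$, independent of the fresh signals of $k$, and only the coordinates in $\Lambda_k\setminus\Lambda_l$ change.

Define the function $t_i=\sqrt{H/m}+\frac1m\sum_{l=1}^m|L_{il}-1|$ of agent $i$'s signal. Its second summand is the $\ell^1$ distance between her posterior and the prior. By Pinsker's inequality and $I(\omega;s_i)\le AH/m$, we have $\mathbb Et_i^2=O(H/m)$. Also, $i$ is major for a fraction $O(Hm^{2\varepsilon-1})=O(\sqrt{H/m})$ of the states. Summing (15) over $l$, we find that (13) is at most
$$O(1)\sum_{i\in\Lambda_k}\mathbb E[\mathbf 1_{K_k}t_i].$$

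For each $i\in\Lambda_k$,
$$\mathbf 1_{K_k}\le m^{\varepsilon-1}\,\mathbf 1\{\bar L_{ik}\le m^{1-\eta}\}\prod_{j\in\Lambda_k}\bar L_{jk}.$$
By independence and the Cauchy–Schwarz inequality,
$$\mathbb E[\mathbf 1_{K_k}t_i]\le m^{\varepsilon-1}\,m^{(1-\eta)/2}\,(\mathbb Et_i^2)^{1/2}=O\big(\sqrt H\,m^{\varepsilon-1-\eta/2}\big).$$
There are at most $m$ ordinary states, each with $O(Hm^{2\varepsilon})$ major agents. The total cost is thus $O(H^{3/2}m^{3\varepsilon-\eta/2})$, which is $o(1)$ because $\varepsilon=\eta/10$. ∎

#### Step 7. Conclusion

Given $s$, the variables $X_k^*$ are independent. By (7), $X_k^*$ is positive with conditional probability at most $\exp(-H^{1/8})$ if $k$ is a veto state. If $k$ is ordinary, this probability is at most $P[K_k]\le m^{\varepsilon-1}$.

Apply Lemma 4 given $s$, with $z=\eta+\sum_kU_k$ and $\kappa=o(1)$. Since $\mathbb EX_k^*=\mathbb EX_k$, Jensen's inequality and (11) give
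$$\mathbb E\ln V^*\le\ln(1+2\eta)+o(1).$$
Together with (12) and Lemma 7, this yields
$$\Delta\ge1-\frac1m\sum_{i,k}u(b_{ik})-14\,\eta\ln\frac1\eta-o(1). \tag{16}$$

It remains to bound the sum. A claimant has $\bar L_{ik}>2$, and hence $\bar L_{ik}=L_{ik}$. The $i$th marginal of $R_k$ is $P_{ik}$. So for ordinary $k$, (4) gives
$$b_{ik}\le\frac{D_{ik}}{(1-2\eta)(c_{ik}-1)}.$$
For minor agents this is at most $m^{-2\varepsilon}$. As $u(x)\le x^2$ and $\sum_ib_{ik}\le1$, their entries contribute $o(1)$ to (16), and we set them to zero. By (3), the remaining entries satisfy, for large $m$,
$$\sum_kb_{ik}\le\frac{mH/n}{(1-2\eta)\big((1-2\eta)H-1\big)}\le\frac{m/n}{1-5\eta}.$$
Thus Lemma 2(ii) applies to $\lambda b$ with $\lambda=1-5\eta$. The power series of $u$ shows that $u(x)-u(\lambda x)\le x\,(1-u(\lambda))$ on $[0,1]$. Therefore
$$\Delta\ge\Phi(m/n)-\big(1-u(1-5\eta)\big)-14\,\eta\ln\frac1\eta-o(1).$$
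Let $m\to\infty$, then $\eta\to0$, and then $A\to\infty$. Since $u$ is continuous and $u(1)=1$, we obtain
$$\liminf_{m\to\infty}\ \inf_{n\ge1}\big(\Delta(m,n)-\Phi(m/n)\big)\ge0.$$
With the upper bound of §A.4, this proves Theorem 2. ∎
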